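# Why Is Quantum Walk Similarity a Kernel? A Short Proof for Laplacian Walks with Zero-Sum Starting States

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the similarity between two undirected graphs defined by the quantum Jensen-Shannon divergence of two infinite-time averaged quantum walks on their merged graph. Minello, Rossi and Torsello showed that it is positive definite when the Hamiltonian is the Laplacian and the starting amplitudes on each graph sum to zero and have squared norm 1/2. We give a short, self-contained proof of this theorem, in which: (1) the merged graph is never fully diagonalised; (2) one elementary integral writes the quadratic form of the kernel as an integral of squares; (3) neither the classical Jensen-Shannon divergence nor the theory of negative definite kernels is used. Separately, we show that for unweighted graphs with connected complement the same Laplacian kernel stays positive definite when each graph carries an arbitrary non-zero real starting vector.

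## 1. Introduction

Kernel methods can learn from graphs once we have a similarity measure whose Gram matrices are positive semidefinite. Continuous-time quantum walks are a natural source of such measures. Rossi et al. [1] connect every vertex of one graph to every vertex of another and run two walks on the result, with starting states that differ by a sign on the second graph. They then compare the time averages of the walks using the quantum Jensen-Shannon divergence (QJSD). Their construction does not make positive definiteness evident.

Minello et al. [2, Theorem 1] established it for the infinite-time Laplacian walk with zero-sum starting vectors of squared norm 1/2. They determine the whole eigensystem of the merged graph and the spectra of three density matrices, rewrite the result in terms of a classical Jensen-Shannon divergence, and invoke the conditional negative definiteness of that divergence [3]. The last step needs a supplement (see Section 3.2), which is available in the work of Martins et al. [4]. This combination of [2] and [4] is the simplest earlier proof known to us.

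The contributions of this paper are the following:

- We prove the theorem of [2] in full, using only the spectral theorem for symmetric matrices and one integral.
- We obtain an explicit feature map for that kernel.
- We remove the zero-sum and norm constraints for real starting vectors on unweighted graphs with connected complement. The proof of the main theorem does not depend on this extension.

The ingredients have a history. The idea of comparing the weights of the two starting vectors on shifted Laplacian spectra comes from [2], and our Equation (6) is the first equality of their Equation (26), which we derive more directly. The Laplacian eigenvectors of a merged graph, or join, are classical [5,6]. The positive definiteness of the scalar function in Equation (7) is known [4]. The Laplace-transform device that we use for it is standard [7], and close relatives appear in [3, Lemma 1] and [8, Lemma 4.1]. What we add is a short route from the walk to a sum of squares.

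Section 2 fixes the notation, Section 3 contains the proof, a comparison with earlier work and the extension, and Section 4 concludes.

## 2. Graphs, Walks and Entropy

### 2.1. Graphs and Kernels

Graphs are finite and undirected, and they need not be connected. The Laplacian $L=D-A$ of a graph is real symmetric and annihilates the all-ones vector $\mathbf 1$. The main proof uses nothing else about the input graphs, so their edges may be weighted.

As in [2,3], a real symmetric kernel $k$ is *positive definite* if $\sum_{i,j}c_ic_j\,k(X_i,X_j)\ge 0$ for every finite family of inputs $X_i$ and all real numbers $c_i$.

### 2.2. From Walks to Entropies

The walk with Hamiltonian $L$ and starting vector $\psi$ is $\psi_t=e^{-iLt}\psi$. Suppose that $\psi=\sum_\lambda v_\lambda$, where $Lv_\lambda=\lambda v_\lambda$ and the $\lambda$ are distinct. The long-time mean of $e^{-i(\lambda-\lambda')t}$ is 1 if $\lambda=\lambda'$ and 0 otherwise, so

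$$\rho_\infty:=\lim_{T\to\infty}\frac1T\int_0^T|\psi_t\rangle\langle\psi_t|\,dt=\sum_\lambda|v_\lambda\rangle\langle v_\lambda|. \tag{1}$$

Let $\eta(x)=-x\log x$, with $\eta(0)=0$. Logarithms are natural, since another base only rescales the kernel. The von Neumann entropy of a positive semidefinite matrix $\rho$ is $S(\rho)=\operatorname{tr}\eta(\rho)$. If the vectors $v_j$ are pairwise orthogonal, the non-zero eigenvalues of $\sum_j|v_j\rangle\langle v_j|$ are the non-zero numbers $\|v_j\|^2$. Hence

$$S\Big(\sum_j|v_j\rangle\langle v_j|\Big)=\sum_j\eta\big(\|v_j\|^2\big). \tag{2}$$

## 3. Quantum Walk Similarity as a Kernel

An input to the kernel is a pair $X=(G,\xi)$, where $G$ is a graph and $\xi$ is a real or complex vector on its vertices. The constraints of [2] are

$$\langle\mathbf 1|\xi\rangle=0,\qquad\|\xi\|^2=\tfrac12. \tag{3}$$

Let $X=(G_1,\xi)$ and $Y=(G_2,\chi)$ be inputs with $n$ and $m$ vertices and Laplacians $L_1$ and $L_2$. Take disjoint copies of the two graphs and add all $nm$ edges between them, each of weight one. The merged graph has Laplacian

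$$L=\begin{pmatrix}L_1+mI&-J\\-J^\top&L_2+nI\end{pmatrix}, \tag{4}$$

where $J$ is the $n\times m$ all-ones matrix. Let $\rho_\infty^\pm$ be the averages (1) of the walks started at $(\xi,\pm\chi)$. The QJSD kernel is

$$k_\infty(X,Y)=S\Big(\frac{\rho_\infty^++\rho_\infty^-}{2}\Big)-\frac12S(\rho_\infty^+)-\frac12S(\rho_\infty^-). \tag{5}$$

### 3.1. Positive Definiteness

Expand each starting vector along the eigenspaces of its own graph, writing

$$\xi=\sum_\mu\xi_\mu,\quad L_1\xi_\mu=(\mu+n)\xi_\mu,\qquad\qquad \chi=\sum_\mu\chi_\mu,\quad L_2\chi_\mu=(\mu+m)\chi_\mu.$$

Here $\mu$ ranges over $\mathbb R$ and only finitely many terms are non-zero. The weights $p_X(\mu)=\|\xi_\mu\|^2$ depend only on $X$, and the weights $p_Y(\mu)=\|\chi_\mu\|^2$ depend only on $Y$.

Every $\xi_\mu$ is orthogonal to $\mathbf 1$. For $\mu\ne-n$ this holds because $L_1\mathbf 1=0$, and for the one remaining term it then follows from $\langle\mathbf 1|\xi\rangle=0$. The same applies to $\chi_\mu$. The off-diagonal blocks of (4) therefore annihilate these components, so $x_\mu=(\xi_\mu,0)$ and $y_\mu=(0,\chi_\mu)$ both satisfy $Lv=(\mu+n+m)v$. By (1),

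$$\rho_\infty^\pm=\sum_\mu|x_\mu\pm y_\mu\rangle\langle x_\mu\pm y_\mu|,\qquad \frac{\rho_\infty^++\rho_\infty^-}{2}=\sum_\mu\big(|x_\mu\rangle\langle x_\mu|+|y_\mu\rangle\langle y_\mu|\big).$$

All the vectors $x_\mu,y_\mu$ are pairwise orthogonal, so (2) gives

$$k_\infty(X,Y)=\sum_\mu\Big[\eta\big(p_X(\mu)\big)+\eta\big(p_Y(\mu)\big)-\eta\big(p_X(\mu)+p_Y(\mu)\big)\Big]. \tag{6}$$

Each summand is an inner product. Indeed, for $p,q\ge0$,

$$\eta(p)+\eta(q)-\eta(p+q)=\int_0^p\!\!\int_0^q\frac{dt\,ds}{s+t}=\int_0^\infty\frac{1-e^{-pu}}{u}\cdot\frac{1-e^{-qu}}{u}\,du. \tag{7}$$

For the first equality, the inner integral is $\log(s+q)-\log s$, which has antiderivative $\eta(s)-\eta(s+q)$. For the second, substitute $1/(s+t)=\int_0^\infty e^{-su}e^{-tu}\,du$ and integrate in $s$ and $t$ first, as we may because the integrand is positive.

We have arrived at the theorem of Minello et al. [2].

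**Theorem 1.** *With the Laplacian of the merged graph as the Hamiltonian, $k_\infty$ is positive definite on the set of all inputs satisfying (3).*

**Proof.** By (6) and (7), the kernel is symmetric, and for any inputs $X_1,\dots,X_r$ and real $c_1,\dots,c_r$,

$$\sum_{i,j}c_ic_j\,k_\infty(X_i,X_j)=\sum_\mu\int_0^\infty\Big(\sum_ic_i\,\frac{1-e^{-u\,p_{X_i}(\mu)}}{u}\Big)^2du\;\ge\;0.\qquad\square$$

In particular, $\Phi_X(\mu,u)=(1-e^{-u\,p_X(\mu)})/u$ is a feature map for the kernel, with counting measure in $\mu$ and Lebesgue measure in $u>0$.

### 3.2. Comparison with the Earlier Proof

The argument above omits three parts of the earlier one.

First, Equations (21)–(25) of [2] carry two extremal eigenvectors of $L$ through three density matrices. They produce six entropy terms, which vanish once (3) is imposed. Using the zero-sum condition at the outset means that these eigenvectors never appear.

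Second, [2] rescales the weights to probability distributions in order to reach the classical Jensen-Shannon divergence. It then relies on [3], where the Shannon case is obtained as a limit of divergences of order $\alpha\neq1$. Both steps are replaced by Equation (7).

Third, conditional negative definiteness controls only coefficients with $\sum_ic_i=0$, so by itself it does not give positive definiteness. For instance, $d(x,y)=(x-y)^2$ is conditionally negative definite and at most 1 on $\{0,\frac12,1\}$, yet the quadratic form of $1-d$ equals $-1$ at $c=(2,-3,2)$. The proof in [2] therefore needs a further fact, such as the positive definiteness of the Jensen-Shannon kernel proved in [4]. The sum of squares in Theorem 1 handles all coefficients at once.

### 3.3. Starting Vectors with Non-Zero Sum

The experiments of [2] indicate that the zero-sum constraint lowers the classification accuracy, which makes it natural to ask whether it is needed. In this subsection the graphs are simple and unweighted and have connected complement. The vectors $\xi$ and $\chi$ are real and non-zero but otherwise arbitrary, and the walks start at $(\xi,\pm\chi)/C$, where $C^2=\|\xi\|^2+\|\chi\|^2$.

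We have $\eta(cx)=c\,\eta(x)-(c\log c)x$ for $c>0$, and linear terms cancel in (5). Multiplying both density matrices by $c$ therefore multiplies (5) by $c$. Thus $C^2k_\infty$ is the expression (5) for the unnormalised vectors $(\xi,\pm\chi)$.

Put $N=n+m$, $a=\langle\mathbf 1|\xi\rangle$ and $b=\langle\mathbf 1|\chi\rangle$, and let $\xi'=\xi-\frac an\mathbf 1$ and $\chi'=\chi-\frac bm\mathbf 1$. The unit vectors $e=(\mathbf 1,\mathbf 1)/\sqrt N$ and $f=(m\mathbf 1,-n\mathbf 1)/\sqrt{nmN}$ satisfy $Le=0$ and $Lf=Nf$, and

$$(\xi,\pm\chi)=(\xi',\pm\chi')+\frac{a\pm b}{\sqrt N}\,e+\sqrt{\frac{nm}{N}}\Big(\frac an\mp\frac bm\Big)f. \tag{8}$$

On zero-sum vectors, $nI-L_1$ acts as the Laplacian of the complement of $G_1$. This operator is strictly positive there, because the complement is connected. Since $L_1$ is positive semidefinite, $\xi'_\mu\ne0$ forces $-n\le\mu<0$. Likewise, $\chi'_\mu\neq0$ forces $-m\le\mu<0$. The first term of (8) thus involves only eigenvalues $\mu+N$ of $L$ strictly between $0$ and $N$.

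By (1), the three terms of (8) contribute mutually orthogonal blocks to $\rho_\infty^\pm$, and their entropies add. Using the scaling rule on the last two blocks, we obtain

$$C^2\,k_\infty(X,Y)=k'(X,Y)+\frac{g(a,b)+nm\,g(a/n,\,b/m)}{n+m}. \tag{9}$$

Here $k'$ is the expression (5) for $(\xi',\pm\chi')$, and

$$g(a,b)=\eta(a^2+b^2)-\tfrac12\eta\big((a+b)^2\big)-\tfrac12\eta\big((a-b)^2\big).$$

If $ab=0$ then $g(a,b)=0$. Otherwise, set $z=2ab/(a^2+b^2)\in[-1,1]$. The Taylor series of the logarithm gives

$$g(a,b)=\frac{a^2+b^2}{2}\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big]=\sum_{j\ge1}\frac{(2ab)^{2j}}{2j(2j-1)(a^2+b^2)^{2j-1}}, \tag{10}$$

where the cases $z=\pm1$ follow by continuity.

**Theorem 2.** *With the Laplacian of the merged graph as the Hamiltonian and starting states $(\xi,\pm\chi)/C$, the kernel $k_\infty$ is positive definite on the set of pairs $(G,\xi)$ in which $G$ is a simple unweighted graph with connected complement and $\xi$ is a non-zero real vector.*

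**Proof.** Section 3.1 never used the norms of the starting vectors, so $k'$ is positive definite. For any real function $\varphi$, the kernel $\varphi(X)\varphi(Y)$ is positive definite. When $\varphi>0$, so is

$$\frac1{\varphi(X)+\varphi(Y)}=\int_0^\infty e^{-u\varphi(X)}e^{-u\varphi(Y)}\,du.$$

Positive definiteness is preserved by sums, by pointwise limits and, by the Schur product theorem [7], by pointwise products. Hence (10) shows that $g$ is positive definite on the non-zero reals. The value $0$ adds only zero rows and columns to a Gram matrix, so $g$ is positive definite on $\mathbb R$. The kernels $nm$, $1/(n+m)$ and $1/C^2$ are also of the two forms above, and (9) gives the claim. $\square$

Theorem 2 covers degree-proportional starting amplitudes on such graphs, provided that each graph has an edge and the degrees are taken in the input graphs rather than in the merged one.

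## 4. Conclusions

We gave a direct proof that the infinite-time Laplacian QJSD kernel is positive definite under the constraints of [2]. Zero-sum vectors do not feel the edges between the two graphs except through a shift of the eigenvalues, so the kernel is a sum of scalar terms, and one integral writes each term as an inner product. For real starting vectors on unweighted graphs with connected complement, we also showed that the constraints can be dropped. We have not treated finite averaging times, directed graphs or signature-weighted merged graphs, which remain natural directions for further work.
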